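# Minimax Outlier-Resistant Estimators for Average Treatment Effect under Heterogeneous Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Harada and Fujisawa showed that density power weighting gives an estimator of the average treatment effect (ATE) that is doubly robust (DR) and resistant to heavy contamination. Their theorem needs a symmetric potential outcome, distant outliers, and a contamination ratio that is free of the covariates and is known or consistently estimated. We propose a DR estimator that replaces these conditions with a moment bound on the uncontaminated residuals. Some restriction on the tails is shown to be necessary once the ratio depends on the covariates. The error of the estimator is at most the sum of a product of model errors, a root-$n$ term, and an explicit functional of the outlier distribution that vanishes as the outliers move away. In particular, a correct outcome regression protects against an arbitrary, unmodeled contamination ratio. The functional is minimax optimal up to an absolute constant for every outlier distribution when the ratio is at most one half. When only the propensity score is correct, we determine the minimax bias with asymptotically exact constants. The estimator attains it without knowing the ratio or the distance of the outliers. Asymptotic normality and efficiency are obtained with estimated nuisance parameters.

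## 1 Introduction

The inverse probability weighting (IPW) and DR estimators are standard tools for estimating the ATE from observational data (Robins et al., 1994; Bang and Robins, 2005). The DR estimator is consistent when one of two working models is correct, the propensity score (PS) or the outcome regression (OR). Both estimators average the outcomes, so a few grossly wrong values can ruin them.

Harada and Fujisawa (2024), hereafter HF, addressed this problem with density power weights, following Fujisawa and Eguchi (2008). Their $\varepsilon$DP-DR estimator is doubly robust up to a remainder that is small for distant outliers. The result requires symmetry and homogeneous contamination. If the contamination ratio depends on the covariates, a bias remains even when both working models are correct and the outliers are arbitrarily far away. HF remark that a correct model for the ratio would remove the bias in the OR-correct case, but that they know of no easy way to obtain one.

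Other outlier-resistant methods include the bounded-influence DR estimators of Cantoni and de Luna (2018), the redescending dose-response estimator of Uehara (2026), and the partially linear estimators of Čížek and Čížková (2026), which assume symmetric errors. To our knowledge, none of these works gives the optimal bias under covariate-dependent contamination. Without covariates, trimmed means attain the optimal worst-case bias over moment classes (Lugosi and Mendelson, 2021; Oliveira et al., 2025). That bias is a function of the contamination ratio and does not decrease when the outliers are remote.

In this paper, we propose the moment-constrained DR (MC-DR) estimator and prove an error bound that needs no symmetry, no homogeneity, and no condition on the location of the outliers. We also prove matching lower bounds. For example, suppose that the PS is known, the residuals have $k$th absolute moment below $\sigma^k$, the outliers lie at distance at least $\Delta$, the ratio varies arbitrarily in $[0,\varepsilon_0]$, and the OR error has standard deviation at most $b$. For small $b/\sigma$ and large $\Delta/\sigma$, the minimax bias is

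$$
\{1+o(1)\}\left\{\frac{\varepsilon_0\, b}{2\sqrt{1-\varepsilon_0}}+\frac{\sigma^k}{\Delta^{k-1}}\right\}.
$$

MC-DR attains this value without using $\varepsilon_0$, $b$, or $\Delta$.

Several ingredients have precedents. Downweighting observations until a moment bound holds is the principle of filtering (Diakonikolas et al., 2019). Extremal trimming appears in the bounds of Horowitz and Manski (1995), and Gervini and Yohai (2002) used adaptive rejection to retain efficiency. Our lower bounds use indistinguishable mixtures, as in Chen et al. (2018), and covariate partitions too fine to be learned, as in Robins and Ritov (1997). Products of nuisance errors are known to be unimprovable up to constants in uncontaminated problems (Balakrishnan et al., 2023), and Ma et al. (2024) give minimax rates under bounded selection bias. Our contribution is an estimator that treats the two tails separately, and the sharp bounds that this permits.

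Section 2 describes the model and the limitation of symmetry. Section 3 presents the estimator and the main theorem, Section 4 establishes optimality, and Section 5 treats estimated nuisance parameters. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Potential Outcome and Contamination

We observe $n$ independent copies of $(Y,T,X)$, consisting of a real outcome, a binary treatment, and a vector of confounders. The uncontaminated potential outcomes $Y^{(0)}$ and $Y^{(1)}$ satisfy consistency and conditional unconfoundedness, and $p(x)=P(T=1\mid X=x)$ is bounded away from 0 and 1. The ATE is $\mu^{(1)}-\mu^{(0)}$, where $\mu^{(t)}=\mathbb E[Y^{(t)}]$. The two arms are handled in the same way and their error bounds add, so we consider only $\mu^{(1)}$.

Let $g(\cdot\mid x)$ be the conditional law of $Y^{(1)}$ and let $m^*(x)$ be its mean. As in HF, the law of $Y$ given $T=1$ and $X=x$ is

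$$
\tilde g(\cdot\mid x)=\{1-\varepsilon(x)\}\,g(\cdot\mid x)+\varepsilon(x)\,\delta(\cdot\mid x),\qquad 0\le\varepsilon(x)<1. \tag{1}
$$

These laws need not have densities. The contamination is *homogeneous* if $\varepsilon$ and $\delta$ are free of $x$, and *heterogeneous* otherwise. Let $D$ be the unobserved indicator that a unit is treated and its outcome comes from $g$. Then $P(D=1\mid X)=p(X)\{1-\varepsilon(X)\}$.

### 2.2 Density Power Estimators Under Contamination

HF apply IPW and DR adjustments to the estimating function $h(y;\mu)^\gamma(y-\mu)$, where $h(\cdot;\mu)$ is a density symmetric about $\mu$ and $\gamma>0$. Their Theorem 6 assumes that $Y^{(1)}$ is symmetric, that the contamination is homogeneous with a known or consistently estimated ratio, and that either the PS or the conditional outcome law is correctly modeled. Under regularity conditions, the limit of $\varepsilon$DP-DR is then

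$$
\mu^{(1)}+O(\nu), \tag{2}
$$

where $\nu$ is a weighted average of $\varepsilon\int h(y;\mu^{(1)})^\gamma(y-\mu^{(1)})\,\delta(dy\mid X)$.

No choice of estimator extends (2) to heterogeneous contamination under symmetry alone.

**Theorem 1.** *For all $c,\Delta>0$, there are two models with $p\equiv1/2$ that give the same law of $(Y,T,X)$ and have the following properties.*

*(A) $Y^{(1)}=X+Z$, where $X$ is standard Laplace and $Z$ is independent standard normal. The ratio satisfies $\varepsilon(x)\le1-e^{-2c}$, and the outliers lie at $c\pm\Delta$.*

*(B) There is no contamination, and $Y^{(1)}$ is symmetric about $c$.*

*If $\Delta\ge1$ and $c=\Delta^{-k}$, then $\mathbb E|Y^{(1)}|^k$ in (B) is bounded by a constant depending only on $k$.*

Any estimator that is consistent in clean randomized trials with symmetric outcomes therefore has bias $c$ in (A), however large $\Delta$ is. To do better, we must limit how much mass genuine outcomes can place far from their center.

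## 3 Outlier-Resistant Extension of DR

Let $m(x)$ be a working OR and let $\pi(x)$ be a working PS with $\inf\pi>0$. Either may be wrong. They are fixed in this section; if they are fitted on an independent sample, the results hold conditionally on that sample. We assume that $m(X)$ and $m^*(X)$ have finite variances. Put

$$
r(x,y)=y-m(x),\qquad d=m^*-m,\qquad s=\frac{p\,(1-\varepsilon)}{\pi},\qquad \kappa=\mathbb E[s(X)].
$$

We write $\mathrm{SD}(d)$ for the standard deviation of $d(X)$, and $\mathrm{CV}(s)=\mathrm{SD}(s)/\kappa$.

For a measure $S$, let $S[f]=\int f\,dS$ and $|S|=S[1]$. The weighted distributions of the inliers and the outliers are

$$
F[f]=\frac1\kappa\,\mathbb E\left[\frac{D\,f(X,Y)}{\pi(X)}\right],\qquad
Q[f]=\frac1\kappa\,\mathbb E\left[\frac{(T-D)\,f(X,Y)}{\pi(X)}\right].
$$

Thus $|F|=1$ and $|Q|=\bar\varepsilon/(1-\bar\varepsilon)$, where $\bar\varepsilon=\mathbb E[p\varepsilon/\pi]/\mathbb E[p/\pi]$ is a weighted contamination ratio.

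The analyst chooses a function $\Phi(r)=\varphi(r^2/\sigma^2)$, where $\sigma>0$ and $\varphi:[0,\infty)\to[0,\infty)$ is convex with $\varphi(0)=0$ and $\varphi(1)=1$. Examples are $|r/\sigma|^k$ with $k\ge2$ and positive multiples of $e^{ar^2}-1$ with $a>0$.

**Assumption 1.** *$F[\Phi]\le1-\eta$ for some $\eta\in(0,1/2]$.*

The assumption does not involve $\delta$. It holds if $\mathbb E[\Phi(Y^{(1)}-m(X))\mid X]\le1-\eta$. When $s$ is constant, it is a bound on the marginal moment.

### 3.1 Moment-Constrained Estimator

Let $R_i=Y_i-m(X_i)$. Consider the weights under which the treated units obey the moment bound:

$$
W=\left\{w\in[0,1]^n:\ \sum_{i=1}^n\frac{T_iw_i}{\pi(X_i)}\{\Phi(R_i)-1\}\le0\right\}.
$$

For $f\ge0$, define

$$
U(f)=\max_{w\in W}\ \frac1n\sum_{i=1}^n\frac{T_iw_i}{\pi(X_i)}f(X_i,Y_i).
$$

With $r_\pm=\max(\pm r,0)$ and $0/0=0$, the MC-DR estimator is

$$
\hat\mu=\frac1n\sum_{i=1}^nm(X_i)+\frac{U(r_+)-U(r_-)}{U(1)}. \tag{3}
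$$

A constant $m$ gives an IPW-type estimator.

Each maximum is a fractional knapsack problem and is found by sorting. Units with $|R_i|\le\sigma$ receive weight one. The others are admitted in increasing order of $|R_i|$ until the constraint binds, using the positive residuals for $U(r_+)$, the negative residuals for $U(r_-)$, and all residuals for $U(1)$.

If the whole sample satisfies the constraint, (3) equals the ordinary DR estimator with normalized weights. Under Assumption 1 and no contamination, this happens with probability tending to one, so no efficiency is lost relative to that estimator.

The tails are treated separately for the following reason. When the true labels $(D_i)$ belong to $W$, both $U(r_+)$ and $U(r_-)$ overestimate their inlier counterparts. The error of their difference is then bounded by the larger of the two errors rather than by their sum.

### 3.2 Error Bound

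The effect of the outliers is measured by the part of $Q$ that could pass for inliers:

$$
\Omega(f)=\sup\{S[f]:\ 0\le S\le Q,\ S[\Phi-1]\le1\},\qquad
\Omega=\max\{\Omega(r_+),\Omega(r_-)\}+\sigma\,\Omega(1). \tag{4}
$$

We call a measure $S$ in this supremum *feasible*. The following is our main result.

**Theorem 2.** *Assume (1), Assumption 1, and $\bar\varepsilon\le\varepsilon_0<1$. Let $M=1/(\kappa\inf\pi)$. There is a constant $C$ depending only on $\varepsilon_0$ such that, for all $n$ and $\ell\ge1$, with probability at least $1-7e^{-\ell}$,*

$$
|\hat\mu-\mu^{(1)}|\le \mathrm{CV}(s)\,\mathrm{SD}(d)+\Omega
+\left|\frac1n\sum_{i=1}^nm(X_i)-\mathbb E[m(X)]\right|+\frac{C\sigma}{\eta}\sqrt{\frac{M\ell}{n}}.
$$

*Moreover,*

$$
\mathbb E|\hat\mu-\mu^{(1)}|\le \mathrm{CV}(s)\,\mathrm{SD}(d)+\Omega+\frac{\mathrm{SD}(m)+C\sigma\sqrt M/\eta}{\sqrt n}. \tag{5}
$$

The product term vanishes if the OR is correct up to an additive constant, whatever $\pi$ and $\varepsilon(\cdot)$ may be. Only the conditional mean has to be modeled. The product also vanishes if $\pi$ is proportional to $p(1-\varepsilon)$, which includes a correct PS with an unknown constant ratio.

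The size of $\Omega$ is described next.

**Corollary 1.** *In Theorem 2, for every $t>\sigma$,*

$$
\Omega\le Q\big[(\sigma+|r|)\mathbb 1\{|r|<t\}\big]+\{1+Q(|r|<\sigma)\}\frac{t+\sigma}{\Phi(t)-1}.
$$

*In particular, $\Omega\le(\Delta+\sigma)/\{\Phi(\Delta)-1\}$ if all outliers satisfy $|r|\ge\Delta>\sigma$. If $\Phi=|r/\sigma|^k$, then $\Omega\le2\sigma\bar\varepsilon^{\,1-1/k}/(1-\bar\varepsilon)$ for every $\delta$.*

Thus $\Omega\to0$ whenever the outlying residuals diverge in probability, even under heavy contamination. When the outliers are not distant, the same estimator retains the usual worst-case order $\bar\varepsilon^{\,1-1/k}$.

**Remark (scale).** Suppose $\bar\varepsilon\le1/4$, and let $t_0$ be a $2/3$ quantile of $|r|$ under the observable law $(F+Q)/(1+|Q|)$. Then $F(|r|\le t_0)\ge5/9$ and $F(|r|\ge t_0)\ge1/9$. Hence $t_0$ lies between the median of $|r|$ under $F$ and $3F[r^2]^{1/2}$. One may therefore take $\sigma$ to be a multiple of $t_0$, given a dimensionless bound on the ratio of $F[|r|^k]^{1/k}$ to that median.

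### 3.3 Summary

Table 1 compares Theorem 2 with the results of HF.

| Contamination | Correct model | $\varepsilon$DP-DR (symmetry) | MC-DR (Assumption 1) |
|---|---|---|---|
| none | PS or OR | $0$ | $0$ |
| homogeneous | PS or OR | $\nu$ | $\Omega$ |
| heterogeneous | OR | $\nu+\mathbb E[(\mathbb E\varepsilon-\varepsilon(X))\chi(X)]$ | $\Omega$ |
| heterogeneous | PS | $\nu+\mathbb E[\varepsilon(X)\chi(X)]$ | $\Omega+\mathrm{CV}(1-\varepsilon)\,\mathrm{SD}(d)$ |

*Table 1. Bias of the $\varepsilon$DP-DR estimating equation and bound on the asymptotic bias of MC-DR. The function $\chi$ depends on the row and does not shrink as the outliers move away.*

The remainders $\nu$ and $\Omega$ are not ordered in general. As an example, take $Y^{(1)}\sim N(\mu^{(1)},1)$, a correct PS, a constant $m$, and a fixed fraction of outliers at $\mu^{(1)}+\Delta$. With the true density as $h$, $\nu$ has order $\Delta e^{-\gamma\Delta^2/2}$. For any $a<1/2$, a suitable exponential $\Phi$ gives $\Omega=O(e^{-a\Delta^2})$. This can be made of smaller order than $\nu$ for each $\gamma<1$, whereas a large $\gamma$ favors $\nu$.

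The two guarantees can be combined. Let $\check\mu$ be the point of $[\hat\mu-\omega,\hat\mu+\omega]$ nearest to the $\varepsilon$DP-DR estimate. Its error never exceeds that of $\hat\mu$ by more than $\omega$. Whenever $|\hat\mu-\mu^{(1)}|\le\omega$, its error is also no larger than that of $\varepsilon$DP-DR.

## 4 Minimax Analysis of Outlier Resistance

We now show that neither bias term in (5) can be reduced. Fix $\Phi$, $\eta$, $m$, the law of $X$, the control arm, and a correct PS $\pi=p$. For a class $\mathcal P$ of models, let

$$
\mathcal R_n(\mathcal P)=\inf_{\tilde\mu}\sup_{\mathcal P}\mathbb E|\tilde\mu-\mu^{(1)}|,\qquad
\mathcal R_n^{\rm MC}(\mathcal P)=\sup_{\mathcal P}\mathbb E|\hat\mu-\mu^{(1)}|.
$$

The infimum is over all estimators, including those designed for $\mathcal P$.

First, let $\bar Q$ be any measure on the real line with $|\bar Q|\le1$, and let $\bar\Omega$ be (4) computed from $\bar Q$. Let $\mathcal P(\bar Q)$ consist of the models satisfying Assumption 1 in which the ratio and the residual laws of inliers and outliers are free of $x$, and the distribution of $r$ under $Q$ is at most $\bar Q$. For constant $m$, these are homogeneous contamination models.

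**Theorem 3.** *For every $\bar Q$ and every $n$,*

$$
\bar\Omega/144\le\mathcal R_n(\mathcal P(\bar Q))\le\mathcal R_n^{\rm MC}(\mathcal P(\bar Q))\le\bar\Omega+O(n^{-1/2}),
$$

*where the last term is uniform in $\bar Q$. If $\bar Q$ is symmetric about zero and supported on $\{|r|\ge\Delta\}$ with $\Delta>\sigma$, then also*

$$
\mathcal R_n(\mathcal P(\bar Q))\ge(1-\eta)(1-2\sigma/\Delta)\,\bar\Omega.
$$

Since (3) does not use $\bar Q$, one estimator has the optimal order of bias for all these classes at once.

Next we consider the last row of Table 1. Let $\mathcal P(\varepsilon_0,b,\Delta)$ consist of the models satisfying Assumption 1 in which $\varepsilon(x)\le\varepsilon_0$, $\mathrm{SD}(d)\le b$, and all outliers satisfy $|r|\ge\Delta$.

**Theorem 4.** *Suppose that the law of $X$ has no atoms and $0<\varepsilon_0<1$. Put $b'=b/\sqrt{1-\varepsilon_0}$, and assume $\Phi(b')\le1-\eta$ and $\Phi(\Delta)\ge2/\varepsilon_0$. For $\mathcal P=\mathcal P(\varepsilon_0,b,\Delta)$ and every $n$,*

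$$
\begin{aligned}
\mathcal R_n(\mathcal P)&\ge\frac{\varepsilon_0\,b}{2\sqrt{1-\varepsilon_0}}+\{1-\eta-\Phi(b')\}\frac{\Delta}{\Phi(\Delta)},\\
\mathcal R_n^{\rm MC}(\mathcal P)&\le\frac{\varepsilon_0\,b}{2\sqrt{1-\varepsilon_0}}+\frac{\Delta+\sigma}{\Phi(\Delta)-1}+O(n^{-1/2}).
\end{aligned}
$$

The first terms are identical. The ratio of the second terms tends to one as $\eta$, $b'/\sigma$, and $\sigma/\Delta$ tend to zero. Letting $n\to\infty$ before these limits gives the formula in the Introduction.

The theorem also shows that a correct PS alone cannot give uniform consistency under an unrestricted heterogeneous ratio, even for arbitrarily distant outliers. Some information on the OR or on $\varepsilon(\cdot)$ is needed.

## 5 Asymptotic Properties

We now estimate the nuisance parameters from the same contaminated sample. This includes an optional model for $\varepsilon(\cdot)$. The law of $(X,T,D)$ and $g$ are fixed, while $\delta$ may vary with $n$.

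In this section, define $r$, $F$, $Q$, $W$, and $U$ with $\pi\equiv1$ and a fixed preliminary function $m_0$ in place of $m$. The function $m_0$ need not be correct and may be constant. Write $\Omega_n(\cdot)$ and $\Omega_n$ for (4), and let Assumption 1 hold. Theorems 5 and 6 use only $\Phi\ge0$ and $F[\Phi]<1$, so a slowly growing $\Phi$ is also allowed for heavy-tailed outcomes.

Let $\psi$ satisfy $\mathbb E[\psi(Y^{(1)},\mu^{(1)})]=0$, and let $q(x;\mu,\beta)$ model $\mathbb E[\psi(Y^{(1)},\mu)\mid X=x]$. The main example is $\psi=y-\mu$ with $q=m(x;\beta)-\mu$. Under symmetry, the density power function of HF is another. For $\lambda=(\mu,\kappa,\alpha,\beta)$, consider the estimating function that could be used if $D$ were observed:

$$
\Psi(\lambda)=\begin{pmatrix}
D\{\psi(Y,\mu)-q(X;\mu,\beta)\}/\pi(X;\alpha)+\kappa\,q(X;\mu,\beta)\\
D/\pi(X;\alpha)-\kappa\\
s^{PS}(X,T,D;\alpha)\\
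D\,s^{OR}(X,Y;\beta)
\end{pmatrix}. \tag{6}
$$

Here $s^{OR}$ may be the ordinary least squares score. If $s^{PS}$ is a binary regression score with response $T$, then $\pi$ models $p$. With response $D$, it models $p(1-\varepsilon)$.

Write (6) as $\Psi_0(X,T;\lambda)+D\,\Psi_1(X,Y;\lambda)$, and choose a finite function $H(x,y)\ge\sup_{\lambda\in\Lambda}\|\Psi_1(x,y;\lambda)\|$, where $\Lambda$ is the parameter space. Let $\hat w$ attain $U(H)$ and put $\hat D_i=T_i\hat w_i$. We define $\hat\lambda$ as a minimizer over $\Lambda$ of

$$
\left\|\frac1n\sum_{i=1}^n\{\Psi_0(X_i,T_i;\lambda)+\hat D_i\,\Psi_1(X_i,Y_i;\lambda)\}\right\|.
$$

Let $\lambda^*$ be the root of $\mathbb E[\Psi(\lambda)]$, and let $J=\mathbb E[\partial\Psi(\lambda^*)/\partial\lambda^\top]$.

**Theorem 5.** *Under the regularity conditions in Appendix C, none of which involves $\delta$,*

$$
\hat\lambda-\lambda^*=-J^{-1}\bar\Psi_n(\lambda^*)+O_p\{\Omega_n(H)\}+o_p(n^{-1/2}),
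$$

*where $\bar\Psi_n$ is the sample mean of (6). If $\Omega_n(H)=o(n^{-1/2})$, then $\sqrt n(\hat\lambda-\lambda^*)$ is asymptotically normal with mean zero and covariance $J^{-1}\mathbb E[\Psi(\lambda^*)\Psi(\lambda^*)^\top]J^{-\top}$.*

**Theorem 6.** *Assume the conditions of Theorem 5 and $(\mu^{(1)},\kappa^*,\alpha^*,\beta^*)\in\Lambda$. Suppose that at least one of the following holds:*

*(a) $q(X;\mu^{(1)},\beta^*)=\mathbb E[\psi(Y^{(1)},\mu^{(1)})\mid X]$;*

*(b) $\pi(\cdot;\alpha^*)$ is proportional to $p(1-\varepsilon)$.*

*Then $\mu^*=\mu^{(1)}$, and the first coordinate of $\hat\lambda$ equals $\mu^{(1)}+O_p\{n^{-1/2}+\Omega_n(H)\}$. If both conditions hold, $\psi=y-\mu$, $q=m(x;\beta)-\mu$, and $\Omega_n(H)=o(n^{-1/2})$, its asymptotic variance is*

$$
\mathrm{Var}\{m^*(X)\}+\mathbb E\left[\frac{\mathrm{Var}(Y^{(1)}\mid X)}{p(X)\{1-\varepsilon(X)\}}\right]. \tag{7}
$$

Expression (7) is the efficiency bound for the missing-data problem in which every outlier has been flagged and deleted (Robins et al., 1994).

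With bounded $X$ and $m_0$, a linear OR, and a logistic PS, one can take $H$ proportional to $\sigma+|r|$. Then $\Omega_n(H)=O(\Omega_n)$. For outliers at distance $\Delta_n$, the condition $\Omega_n(H)=o(n^{-1/2})$ holds if $\Delta_n/n^{1/(2k-2)}\to\infty$ under a $k$th moment bound. Under an exponential bound, a large multiple of $\sqrt{\log n}$ suffices. If $\Psi_1$ is bounded, as can be arranged under symmetry, then $H$ may be constant. The remainder under a $k$th moment bound becomes $O(\Delta_n^{-k})$, which is the order of the shift in Theorem 1.

## Appendix A. Proofs for Sections 2 and 3

Convexity makes $\varphi(z)/z$ nondecreasing. This and Jensen's inequality give three facts.

- **(P1)** $\Phi(r)\le r^2/\sigma^2$ for $|r|\le\sigma$, and $\Phi(r)\ge r^2/\sigma^2$ for $|r|\ge\sigma$.
- **(P2)** Both $1/\{\Phi(t)-1\}$ and $t/\{\Phi(t)-1\}$ decrease on $t>\sigma$.
- **(P3)** If a finite measure satisfies $S[\Phi]\le|S|$, then $S[r^2]\le\sigma^2|S|$ and $S[|r|]\le\sigma|S|$.

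### A.1 Proof of Theorem 1

Let $f_X(x)=e^{-|x|}/2$. In (A), set

$$
1-\varepsilon(x)=\exp(|x|-|x-c|-c)\in[e^{-2c},1],
$$

and let $\delta$ be uniform on $\{c-\Delta,c+\Delta\}$. Then $\{1-\varepsilon(x)\}f_X(x)=e^{-c}f_X(x-c)$. Hence $\int\tilde g(\cdot\mid x)f_X(x)\,dx$ is the mixture of the law of $c+X+Z$ and $\delta$, with weights $e^{-c}$ and $1-e^{-c}$. This mixture is symmetric about $c$.

For (B), take $\tilde g$ as the uncontaminated conditional law, and keep $(X,T)$ and the control arm unchanged. If $c=\Delta^{-k}\le1$, the $k$th absolute moment is at most

$$
\mathbb E(1+|X+Z|)^k+c(\Delta+c)^k\le\mathbb E(1+|X+Z|)^k+2^k.\qquad\square
$$

### A.2 Proof of Theorem 2

Multiplying $\pi$ by a constant changes none of $\hat\mu$, $F$, $Q$, $\mathrm{CV}(s)$, and $M$. After also rescaling the outcome, we may assume $\kappa=\sigma=1$, so that $1/\pi\le M$. Put

$$
G=F+Q,\qquad L=|G|\le(1-\varepsilon_0)^{-1},\qquad u=\sqrt{M\ell/n}.
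$$

Let $\hat F$ and $\hat G$ give the point $(X_i,Y_i)$ the masses $D_i/\{n\pi(X_i)\}$ and $T_i/\{n\pi(X_i)\}$, respectively. If $|v|\le B$, Bernstein's inequality gives, with probability at least $1-e^{-\ell}$,

$$
\hat G[v]-G[v]\le u\sqrt{2G[v^2]}+u^2B. \tag{A1}
$$

Indeed, the variables being averaged are bounded by $MB$ and have second moment at most $MG[v^2]$. The same inequality holds with $(\hat F,F)$ in place of $(\hat G,G)$. Below, $f$ ranges over $\{1,r_+,r_-\}$, and $C$ denotes constants depending only on $\varepsilon_0$.

*Step 1: boundedness.* Let $\theta=F[r]$, and let $\hat\theta$ be the ratio in (3). By (P3), $F[f^2]\le1$ and $|\theta|\le1$. For $w\in W$, (P3) also gives $\hat G[w|r|]\le\hat G[w]\le U(1)$. Thus $0\le U(r_\pm)\le U(1)$, and

$$
|\hat\theta|\le1,\qquad \hat\theta\,U(1)=U(r_+)-U(r_-), \tag{A2}
$$

including the case $U(1)=0$. If $u>\eta/3$, then $|\hat\theta-\theta|\le2\le6u/\eta$, which is (A6) below. We therefore assume $u\le\eta/3$.

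*Step 2: a lower bound on $U(f)$.* Let $N=\eta^2/(9u^2)\ge1$ and $v=(\Phi-1)\mathbb 1\{\Phi\le N\}$. Then $|v|\le N$, $F[v]\le-\eta$, and $F[v^2]\le F[N\Phi+1]\le2N$. By (A1),

$$
\hat F[v]\le-\eta+2u\sqrt N+u^2N=-\eta/3+\eta^2/9<0.
$$

On this event, the weights $w_i=D_i\mathbb 1\{\Phi(R_i)\le N\}$ belong to $W$.

By (P1), $f\le\sqrt N$ on $\{\Phi\le N\}$. The Cauchy–Schwarz and Markov inequalities give $F[f\mathbb 1\{\Phi>N\}]\le N^{-1/2}$. Applying (A1) to $-f\mathbb 1\{\Phi\le N\}$, we obtain

$$
U(f)\ge F[f]-N^{-1/2}-\sqrt2\,u-u^2\sqrt N\ge F[f]-4u/\eta. \tag{A3}
$$

This step uses four events, each failing with probability at most $e^{-\ell}$.

*Step 3: an upper bound on $U(f)$.* For $\tau\ge0$, put

$$
f_\tau=\{f-\tau(\Phi-1)\}_+,\qquad \Gamma(\tau)=\tau+Q[f_\tau].
$$

The constraints in $W$ and in (4) imply $U(f)\le\hat G[f_\tau]$ and $\Omega(f)\le\Gamma(\tau)$ for every $\tau\ge0$. A feasible $S$ has $S[\Phi]\le L$. Since $f\le1+\Phi$, it follows that $\Omega(f)\le2L$.

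A concave maximization problem with finite value and one convex inequality constraint has a Lagrange multiplier if the constraint is strict at some point (Luenberger, 1969, Section 8.6). Apply this on the convex set $\{0\le S\le Q:S[\Phi]<\infty\}$, where $S=0$ is strictly feasible. We obtain $\tau_*\ge0$ with

$$
\Omega(f)=\tau_*+\sup_S S[f-\tau_*(\Phi-1)]=\Gamma(\tau_*).
$$

The last equality follows by restricting $Q$ to $\{f_{\tau_*}>0,\ \Phi\le j\}$ and letting $j\to\infty$. In particular, $\tau_*\le2L$, and $\tau_*$ minimizes $\Gamma$.

Take $\tau=\tau_*+u$. Since $f_\tau\le f+\tau$ and $f_\tau\le f_{\tau_*}+u$,

$$
G[f_\tau]\le F[f]+\Gamma(\tau)\le F[f]+\Omega(f)+Lu. \tag{A4}
$$

To apply (A1), we bound the second moment and the supremum of $f_\tau$. Let $K=\{|r|\le1\}\cup\{f_\tau>0\}$. The difference $f_{\tau_*}-f_\tau$ equals $u(\Phi-1)$ on $K$ and is nonnegative elsewhere. Hence

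$$
0\ge\Gamma(\tau_*)-\Gamma(\tau)\ge-u+u\,Q[(\Phi-1)\mathbb 1_K],
$$

so $Q[\Phi\mathbb 1_K]\le L$. Since $f^2\le1+\Phi$ and $F[f^2]\le1$, we have $G[f^2\mathbb 1_K]\le2L$. Therefore $G[f_\tau^2]\le4L+2\tau^2L\le C$.

For $|r|\le1$, we have $f_\tau\le1+\tau$. For $|r|>1$, (P1) gives

$$
f_\tau\le(|r|-\tau r^2+\tau)_+\le\tau+1/(4\tau).
$$

Thus $\sup f_\tau\le C+1/(4u)$. Now (A1) and (A4) yield

$$
U(f)\le F[f]+\Omega(f)+Cu. \tag{A5}
$$

This step uses three further events.

*Step 4: conclusion.* Write $\xi(f)=U(f)-F[f]$. By (A2),

$$
\hat\theta-\theta=\xi(r_+)-\xi(r_-)-\hat\theta\,\xi(1).
$$

Combining (A3), (A5), and $|\hat\theta|\le1$, with probability at least $1-7e^{-\ell}$ we have

$$
|\hat\theta-\theta|\le\Omega+Cu/\eta. \tag{A6}
$$

Finally, $\theta=\mathbb E[s(X)d(X)]$ and $\mathbb E[s(X)]=1$. Hence

$$
\mathbb E[m(X)]+\theta-\mu^{(1)}=\mathrm{Cov}\{s(X),d(X)\},
$$

whose absolute value is at most $\mathrm{CV}(s)\mathrm{SD}(d)$. This proves the first assertion. The estimator does not depend on $\ell$, so integrating the tail bound (A6) gives (5) after enlarging $C$. $\square$

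### A.3 Proof of Corollary 1

A feasible $S$ satisfies

$$
S[(\Phi-1)\mathbb 1\{|r|\ge t\}]\le1+Q(|r|<\sigma).
$$

On $\{|r|\ge t\}$, (P2) bounds $1$ and $|r|$ by $\Phi-1$ times $1/\{\Phi(t)-1\}$ and $t/\{\Phi(t)-1\}$, respectively. On $\{|r|<t\}$, use $S\le Q$. This proves the first bound, and $t=\Delta$ gives the second.

For $\Phi=|r/\sigma|^k$, Hölder's inequality gives

$$
S[|r|]\le\sigma(1+|Q|)^{1/k}|Q|^{1-1/k}=\frac{\sigma\bar\varepsilon^{\,1-1/k}}{1-\bar\varepsilon}.
$$

The same expression bounds $\sigma|Q|$, and hence $\sigma\Omega(1)$. $\square$

## Appendix B. Proofs for Minimax Analysis

Let $e_a$ denote the point mass at $a$. Measures in this appendix describe the residual $r$.

### B.1 Proof of Theorem 3

In $\mathcal P(\bar Q)$, we have $\mathrm{CV}(s)=0$, $\Omega\le\bar\Omega$, $\varepsilon\le1/2$, and $M\le2/\inf p$. The upper bound follows from (5).

A model in this class is specified by a pair $(F,Q)$. Its ratio is $|Q|/(1+|Q|)$, its target is $\mathbb E[m(X)]+F[r]$, and its treated residuals have law proportional to $F+Q$. If two models have the same observed law, every estimator has risk at least half the difference of their targets under one of them.

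Let $S$ be feasible for $\bar Q$, so that $|S|\le1$ and $S[\Phi]\le2$. One closed half-line carries at least half of $S[\sigma+|r|]$. Suppose it is $\{r\ge0\}$; the other case follows by reflection. Let $S'$ be the restriction of $S$ to this half-line, and define

$$
(F_0,Q_0)=\left(e_{-\sigma/2},\ \frac{S'}8\right),\qquad
(F_1,Q_1)=\left(\frac{e_{-\sigma/2}+S'/8}{1+|S'|/8},\ 0\right).
$$

These models have the same observed law. By (P1), $F_0[\Phi]\le1/4$ and $F_1[\Phi]\le1/2\le1-\eta$, so both belong to the class. Their targets differ by

$$
\frac{S'[r+\sigma/2]}{8+|S'|}\ge\frac{S[\sigma+|r|]}{36}.
$$

Since $\sup_SS[\sigma+|r|]\ge\bar\Omega/2$, the lower bound $\bar\Omega/144$ follows.

Now let $\bar Q$ be symmetric and supported on $\{|r|\ge\Delta\}$. Because $\Phi>1$ there, the supremum defining $\bar\Omega(r_+)$ may be restricted to feasible $S$ on $[\Delta,\infty)$. For such a measure, let $S^+=S$, let $S^-$ be its reflection, and put $a=(1-\eta)/(1+\eta|S|)$. Define

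$$
F_\pm=\frac{e_0+aS^\pm}{1+a|S|},\qquad Q_\pm=\frac{aS^\mp}{1+a|S|}\le\bar Q.
$$

We have $a/(1+a|S|)=(1-\eta)/(1+|S|)$, so feasibility gives $F_\pm[\Phi]\le1-\eta$. The two observed laws coincide, and

$$
F_\pm[r]=\pm(1-\eta)\frac{S[r]}{1+|S|}.
$$

Also, $|S|\le1/\{\Phi(\Delta)-1\}$, so $(1+|S|)^{-1}\ge1-\sigma^2/\Delta^2$. Thus

$$
\mathcal R_n(\mathcal P(\bar Q))\ge(1-\eta)(1-\sigma^2/\Delta^2)\,\bar\Omega(r_+).
$$

Symmetry and $|r|\ge\Delta$ imply $\bar\Omega\le(1+2\sigma/\Delta)\bar\Omega(r_+)$. The claim follows from $(1-z^2)/(1+2z)\ge1-2z$ for $z\ge0$. $\square$

### B.2 Proof of Theorem 4

*Upper bound.* Here $s=1-\varepsilon$ takes values in $[a,1]$, where $a=1-\varepsilon_0$. From $\mathbb E[(1-s)(s-a)]\ge0$, we get $\mathrm{Var}(s)\le(1-\kappa)(\kappa-a)$. Therefore

$$
\mathrm{CV}(s)^2\le\frac1a\left(\frac a\kappa-a\right)\left(1-\frac a\kappa\right)\le\frac{(1-a)^2}{4a}.
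$$

Apply (5) and Corollary 1, with $M\le1/(a\inf p)$.

*Lower bound.* Set

$$
\omega=\frac{1-\eta-\Phi(b')}{\Phi(\Delta)}\le\frac{\varepsilon_0}2,\qquad
\rho=\frac1{2-\varepsilon_0},\qquad
c=\frac{b'(2-\varepsilon_0)}{2(1-\omega)}\le b'.
$$

Let $\kappa=2(1-\rho)=2\rho(1-\varepsilon_0)$. Since $1-\kappa=\rho\varepsilon_0\ge\kappa\omega$, a probability law $\delta_+$ is defined by

$$
(1-\kappa)\delta_+=\kappa\omega\,e_{-\Delta}+\tfrac12(1-\kappa-\kappa\omega)(e_\Delta+e_{-\Delta}).
$$

For a covariate set $A$ of probability $\rho$, define a model $P_A^+$ as follows.

- On $A$, the ratio is $\varepsilon_0$, the inlier residual has law $(1-\omega)e_c+\omega e_\Delta$, and the outlying residual has law $\delta_+$.
- Outside $A$, the ratio is zero, and the inlier residual has law $(1-\omega)e_{-c}+\omega e_\Delta$.

The conditional inlier mean of $\Phi$ is at most $\Phi(b')+\omega\Phi(\Delta)=1-\eta$. Moreover,

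$$
\mathrm{SD}(d)=2(1-\omega)c\sqrt{\rho(1-\rho)}=b
$$

and

$$
\mathbb E[d(X)]=(1-\omega)c(2\rho-1)+\omega\Delta=\frac{\varepsilon_0b'}2+\omega\Delta=:B.
$$

Thus $P_A^+\in\mathcal P$, and its target is $\mathbb E[m(X)]+B$. Reflecting all residuals gives $P_A^-\in\mathcal P$, with target $\mathbb E[m(X)]-B$.

We now randomize $A$. Since $X$ has no atoms, there is a measurable $V$ such that $V(X)$ is uniform on $[0,1)$. For an integer $N$, let $\zeta_0,\dots,\zeta_{N-1}$ be independent uniform variables on $[0,1)$, and put

$$
A=\left\{x:\ \operatorname{frac}\big(NV(x)+\zeta_{\lfloor NV(x)\rfloor}\big)<\rho\right\},
$$

where $\operatorname{frac}$ is the fractional part. Every realization of $A$ has probability exactly $\rho$.

The indices $\lfloor NV(X_i)\rfloor$ are distinct with probability at least $1-n^2/(2N)$. On this event, given all $(X_i,T_i)$, the indicators $\mathbb 1\{X_i\in A\}$ are independent Bernoulli$(\rho)$ variables. Under the mixture of the models $P_A^+$, the treated residuals are then conditionally independent with common law

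$$
\tfrac12\kappa(1-\omega)(e_c+e_{-c})+\kappa\omega\,e_\Delta+(1-\kappa)\delta_+.
$$

This law is symmetric. The mixtures of the $n$-sample laws under $P_A^+$ and $P_A^-$ therefore agree on the event.

The distances from any estimate to the two targets sum to at least $2B$. Hence its average risk under the two mixtures is at least $B\{1-n^2/(2N)\}$. Let $N\to\infty$. $\square$

## Appendix C. Proofs for Asymptotic Properties

### C.1 Regularity Conditions for Theorem 5

1. $\Lambda$ is compact, $\lambda^*$ is an interior point, and $\Psi_0$ and $\Psi_1$ are continuously differentiable in $\lambda$.
2. The suprema over $\Lambda$ of $\|\Psi\|$ and $\|\partial\Psi/\partial\lambda^\top\|$ are integrable, and $\mathbb E\|\Psi(\lambda^*)\|^2<\infty$.
3. $\lambda^*$ is the only root of $\mathbb E[\Psi]$ in $\Lambda$, and $J$ is nonsingular.

The optimizers are chosen measurably. The law of $\Psi$ does not depend on $\delta$, because (6) uses $Y$ only when $D=1$.

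### C.2 Proof of Theorem 5

We first show that the weights recover the unobserved labels. Write $H_i=H(X_i,Y_i)$.

**Lemma A1.** $\;n^{-1}\sum_i|\hat D_i-D_i|H_i=O_p\{\Omega_n(H)\}$.

*Proof.* By Assumption 1 and the law of large numbers, $(D_i)\in W$ with probability tending to one. On this event, the optimality of $\hat w$ gives

$$
\sum_iD_i(1-\hat w_i)H_i\le\sum_i(T_i-D_i)\hat w_iH_i.
$$

Since $|\hat D_i-D_i|=D_i(1-\hat w_i)+(T_i-D_i)\hat w_i$, the quantity in the lemma is at most $2Z_n$, where $Z_n=n^{-1}\sum_i(T_i-D_i)\hat w_iH_i$.

Define a measure by

$$
S[f]=\frac1{P(D=1)}\,\mathbb E\left[\frac1n\sum_i(T_i-D_i)\hat w_if(X_i,Y_i)\right].
$$

Then $0\le S\le Q$. For every sample, $\hat w\in W$ implies

$$
\sum_i(T_i-D_i)\hat w_i\{\Phi(R_i)-1\}\le\sum_iD_i\hat w_i\{1-\Phi(R_i)\}\le\sum_iD_i.
$$

Taking expectations gives $S[\Phi-1]\le1$. Thus $S$ is feasible, and $\mathbb E[Z_n]\le S[H]\le\Omega_n(H)$. Markov's inequality completes the proof. $\square$

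Let $\hat\Psi_n$ be the sample estimating function with $\hat D_i$ in place of $D_i$. By the lemma,

$$
\xi_n:=\sup_{\lambda\in\Lambda}\|\hat\Psi_n(\lambda)-\bar\Psi_n(\lambda)\|=O_p\{\Omega_n(H)\}.
$$

By conditions 1 and 2 and the uniform law of large numbers, $\bar\Psi_n$ and its derivative converge uniformly in probability to their continuous expectations. Put $\tilde\lambda=\lambda^*-J^{-1}\bar\Psi_n(\lambda^*)$. Then $\tilde\lambda-\lambda^*=O_p(n^{-1/2})$, and Taylor's theorem gives $\bar\Psi_n(\tilde\lambda)=o_p(n^{-1/2})$.

There is $c>0$ such that, with probability tending to one,

$$
\|\bar\Psi_n(\lambda)-\bar\Psi_n(\tilde\lambda)\|\ge c\|\lambda-\tilde\lambda\|\qquad\text{for all }\lambda\in\Lambda. \tag{A7}
$$

To see this, choose a small ball about $\lambda^*$ on which the derivative of $\bar\Psi_n$ is within $1/(2\|J^{-1}\|)$ of $J$ with probability tending to one. Inside the ball, integrate the derivative along the segment from $\tilde\lambda$ to $\lambda$. Outside it, $\|\bar\Psi_n\|$ is bounded away from zero by condition 3 and uniform convergence, while $\bar\Psi_n(\tilde\lambda)\to0$ and $\Lambda$ is bounded.

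The definition of $\hat\lambda$ gives $\|\bar\Psi_n(\hat\lambda)\|\le\|\bar\Psi_n(\tilde\lambda)\|+2\xi_n$. By (A7),

$$
c\|\hat\lambda-\tilde\lambda\|\le2\|\bar\Psi_n(\tilde\lambda)\|+2\xi_n.
$$

This is the stated expansion. Asymptotic normality follows from the central limit theorem. $\square$

### C.3 Proof of Theorem 6

Let $s=p(1-\varepsilon)/\pi(\cdot;\alpha^*)$ and

$$
d_\psi(X)=\mathbb E[\psi(Y^{(1)},\mu^{(1)})\mid X]-q(X;\mu^{(1)},\beta^*).
$$

The second row of (6) gives $\kappa^*=\mathbb E[s]$. Since $\mathbb E[\psi(Y^{(1)},\mu^{(1)})]=0$, we have $\mathbb E[q(X;\mu^{(1)},\beta^*)]=-\mathbb E[d_\psi]$. At $(\mu^{(1)},\kappa^*,\alpha^*,\beta^*)$, the first row therefore has expectation

$$
\mathbb E[s\,d_\psi]-\mathbb E[s]\,\mathbb E[d_\psi].
$$

This vanishes under (a) or (b). The other rows do not involve $\mu$, so uniqueness of the root gives $\mu^*=\mu^{(1)}$. The rate follows from Theorem 5.

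For the last assertion, the first row is

$$
\frac{D\{Y-m(X;\beta)\}}{\pi(X;\alpha)}+\kappa\{m(X;\beta)-\mu\}.
$$

At $\lambda^*$, its expected derivatives in $\kappa$ and $\alpha$ vanish by (a). Its expected derivative in $\beta$ is $\mathbb E[(\kappa^*-s)\,\partial m/\partial\beta^\top]$, which vanishes by (b). Hence the first row of $J$ is $(-\kappa^*,0,\dots,0)$, and that of $-J^{-1}$ is $(1/\kappa^*,0,\dots,0)$.

Since $\kappa^*\pi(\cdot;\alpha^*)=p(1-\varepsilon)$, the influence function of the first coordinate is

$$
m^*(X)-\mu^{(1)}+\frac{D\{Y-m^*(X)\}}{p(X)\{1-\varepsilon(X)\}}.
$$

Its variance is (7). $\square$
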